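# Connections in Lattices: Worst-Case Size of Linear Models versus Number of Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the linear relaxation of the connection subgraph problem can be strengthened on a square lattice with $n$ vertices, $k$ terminals, and vertex costs in $\{1,\dots,10\}$. Consider relaxations in which the costs occur only in the budget constraint and which refute every infeasible instance. For the worst placement of the terminals, we show that the smallest such relaxation has size
$$2^{\Theta(\sqrt{k\ln(n/k)})},$$
up to factors polynomial in $n$. This holds for all $1\le k\le n$, and gives an easy-hard-easy profile in the number of terminals. The lower bound is unconditional and uses only the costs 1 and 2. The upper bound comes with a deterministic feasibility test of the same complexity. We also show that feasibility encodes 3-SAT formulas with $\Omega(\sqrt{k\ln(n/k)})$ clauses.

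## 1 Introduction

The performance of an integer programming solver depends heavily on the linear relaxation it is given. When a solver struggles to prove that an instance has no solution, it is natural to look for a better model. One would then like to know how good a model can be.

We study this question for the *connection subgraph problem* of Conrad, Gomes, van Hoeve, Sabharwal, and Suter [5], which arises in the design of wildlife corridors. A planner must buy a connected set of land parcels that contains given reserves, called terminals, and stays within a budget. In experiments on square lattices with costs in $\{1,\dots,10\}$, Conrad et al. found that proving infeasibility could take far longer than proving optimality, and they asked how much of this was due to their flow model. They also found an intermediate number of terminals to be harder than a small or a large number. Gomes, van Hoeve, and Sabharwal [12] later moved the feasibility test into a separate Steiner tree computation.

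We determine the best possible worst-case behavior of a linear model on these lattices. For $n$ vertices and $k$ terminals, put
$$\Lambda=\Lambda(n,k)=\sqrt{k\ln(n/k)}.$$
A model may depend on the lattice and the terminals in any way, and may use auxiliary variables. As in [5], the costs enter only through the budget constraint. Our main result is that, for some placement of the terminals, every model that refutes all infeasible instances with costs in $\{1,2\}$ has at least $2^{\Omega(\Lambda)}/n$ inequalities. Conversely, $2^{O(\Lambda)}n^{O(1)}$ inequalities suffice for every placement and all costs in $\{1,\dots,10\}$, and feasibility can be decided in that much time.

Feasibility is a Steiner tree problem with vertex costs. It can be solved in time $3^kn^{O(1)}$ [7], and in time $2^{O(\sqrt n)}$ on planar graphs [6]. With equal costs on a lattice it is the rectilinear Steiner problem, which takes time $2^{O(\sqrt k\log k)}n^{O(1)}$ [10]. The closest earlier work is by Marx, Pilipczuk, and Pilipczuk [16]. For planar graphs with polynomially bounded edge weights, they give an $n^{O(\sqrt k)}$ algorithm and exclude time $2^{o(k)}n^{O(1)}$ under the Exponential Time Hypothesis. Bhore et al. [2] give related bounds for geometric intersection graphs. On our lattices, the exponent $\sqrt k\log n$ improves to $\Lambda\le\sqrt{k\ln n}$. Our lower bound on model size matches this for every $k$ and needs no complexity hypothesis. The latter point matters because refutations of the Exponential Time Hypothesis have recently been announced (see [1]).

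We borrow from [16] the idea that a wire carrying many bits can cross a wire carrying one bit using constantly many terminals. The difficulty here is that a full lattice with costs 1 and 2 has neither forbidden regions nor large weights with which to control a solution. Our wires are combs with alternating teeth, a shape familiar from rectilinear Steiner trees [13]. The passage to linear models uses the factorization method of Yannakakis [18] and the unique disjointness matrix, as in [4, 9]. Our upper bound follows the strategy of restricting a dynamic program to a small family of states [14, 16].

Section 2 defines the problem and the models. Section 3 proves the lower bounds, and Section 4 constructs the matching model. Section 5 describes the resulting profiles, and Section 6 discusses their scope.

## 2 Connection Subgraph Problem on Lattices

Let $G=(V,E)$ be the $m\times m$ lattice, with $m\ge2$ and $n=m^2$. Rows are numbered upward and columns to the right, starting from 0. We write $[r]=\{1,\dots,r\}$.

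**Definition 1 (Feasibility).** *Let $T\subseteq V$ be a set of $k\ge1$ terminals. A* solution *is a connected vertex set $U\supseteq T$. Given vertex costs $c$ and an integer budget $C$, the instance is* feasible *if some solution has $c(U)\le C$.*

The full connection subgraph problem also has vertex utilities $u$, and asks for a solution within budget that attains a given total utility.

**Definition 2 (Linear Model).** *A* linear model *for $T$ is a finite system of linear inequalities in $x\in\mathbb R^V$ and auxiliary variables, whose projection onto $x$ contains the incidence vector of every solution. Its* size *is the number of inequalities. It is* complete *for a set $\mathcal C$ of cost values if, for every infeasible instance with terminals $T$ and costs in $\mathcal C$, adding $c\cdot x\le C$ leaves no real solution.*

Thus a complete model proves infeasibility without branching.

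## 3 Hardness of Feasibility

We first build instances on a rectangle, and later embed them in $G$. Fix positive integers $g$, $M$, and $N$. A *table* specifies sets $A(i,h,\ell)\subseteq\{-1,+1\}$ and tolls $\tau(i,h)\in\{0,1\}$, for $i\in[g]$, $h\in[N]$, and $\ell\in[M]$. The rectangle and its terminals will depend only on $g,M,N$. The table will determine the costs. A vertex is *cheap* if it costs 1. Every vertex not declared cheap is *expensive* and costs 2.

**Rows.** Put
$$w=8(N+1),\qquad a=160w,\qquad D=200w,\qquad Y=g(w+2D).$$
The rows are $0,\dots,Y$. *Ribbon* $i\in[g]$ consists of the rows $(i-1)(w+2D)+D+y$ with $0\le y\le w$. We call $y$ the *height*. *Lane* $h\in[N]$ is the row of height $8h$. The spaces between, above, and below the ribbons are *bands*.

**Columns.** Put $J=2M+2$. Column 0 is cheap and has a terminal in every row divisible by $w$. It is followed by blocks of columns in the order
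$$\text{slab }0,\ \text{room }1,\ \text{slab }1,\ \text{room }2,\ \dots,\ \text{slab }J-1,\ \text{room }J.$$
Each slab has $a$ columns. In slab 0 and in the odd slabs, the lanes are cheap. In slab $2\ell$, for $\ell\in[M]$, the cheap rows of ribbon $i$ have the heights $8h+2s$ with $h\in[N]$ and $s\in A(i,h,\ell)$.

*Room $(i,j)$* is the part of room $j$ in ribbon $i$. It *faces* up if $i+j$ is even, and down otherwise. The *depth* of height $y$ in this room is $w-y$ if the room faces up, and $y$ otherwise. Every room has a cheap column called its *post*. The post vertex of depth 0 in room $(i,j)$ is a terminal $x_{ij}$.

**Inner rooms.** Let $2\le j\le J-1$. For even $j$, room $j$ consists of its post, two *gate* columns, and a cheap column called its *port*, in this order. For odd $j$ the order is reversed. Thus the port always borders an even slab. A gate is cheap in the ribbon rows whose height is divisible by 8.

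In the port, at distance $D$ beyond the side that room $(i,j)$ faces, we place a terminal $z_{ij}$. Two rooms that face each other share this terminal. There are $Z=M(g+1)$ such terminals.

**End rooms.** Room 1 consists of its post followed by $w/2$ *toll* columns. Room $J$ consists of $w/2$ toll columns followed by its post. For each end room $(i,j)$, choose a function $\theta:\{0,\dots,w\}\to\mathbb Z$ that decreases by 0 or 1 at each step, with $\theta(0)=w/2$ and $\theta(w)=0$. At the depth $d$ of lane $h$ we require
$$\theta(d)=\begin{cases}(w-d)/2+\tau(i,h)&\text{if }j=1,\\ (w-d)/2&\text{if }j=J.\end{cases}$$
This is possible because the prescribed values fall by 3, 4, or 5 over eight steps. In the $r$-th toll column, the vertex of depth $\delta$ is cheap exactly when $r>\theta(\delta)$.

The rectangle has $O(gM)$ terminals and sides of length $O((g+M)N)$.

```
               z
               |
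         x-----+
               |
               +---------------+              height 8h+2
    -----------+               +-----+-----   height 8h
                                     |
                                     x
       post   port           port   post
```
**Fig. 1.** An intended solution in rooms $2\ell$ and $2\ell+1$ of one ribbon, with sign $+1$ (not to scale). The terminal $z$ of the right room is attached to the ribbon below.

**Lemma 1.** *There are an integer $C_0$ and solutions $U(h,s)$, for $h\in[N]^g$ and $s\in\{\pm1\}^M$, depending only on $g,M,N$, such that the following holds for every table.*

*(a) If $s_\ell\in A(i,h_i,\ell)$ for all $i,\ell$, then $U(h,s)$ costs exactly $C_0+\sum_i\tau(i,h_i)$.*

*(b) For every solution $U$ there are $E_1,\dots,E_g\in\{0,1,2\}$ with $c(U)\ge C_0+\sum_iE_i$ and the following properties. Each $i$ with $E_i\le1$ has a lane $h_i$ with $\tau(i,h_i)=E_i$, and signs $s_{i\ell}\in A(i,h_i,\ell)$ for all $\ell$. If $E_i,E_{i+1}\le1$, then $s_{i\ell}\le s_{i+1,\ell}$ for all $\ell$.*

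*Proof.* A horizontal edge *enters* the column of its right endpoint, and its *weight* is the cost of that endpoint. Vertical edges have weight 1. A tree of total weight $W$ has cost at least $1+W$, with equality if each of its expensive vertices is the right endpoint of one of its horizontal edges. Define
$$\Phi=2(w+1)+(J-1)w/2+5(J-2),\qquad C_0=1+Y+gJa+(D+3)Z+g\Phi.$$

For (a), start with column 0. In ribbon $i$, run a path from column 0 to the last post. It has height $8h_i$, except in slab $2\ell$, where it has height $8h_i+2s_\ell$. It changes height in the ports. If an inner room bordering slab $2\ell$ faces in direction $s_\ell$, join its terminal $z$ to the path along the port, and join its terminal $x$ to the port by three horizontal edges. In all other rooms, join $x$ to the path along the post. For each $\ell$, one terminal $z$ remains, in row 0 or row $Y$. Join it to the terminal $x$ of its room by $D$ edges of the port and three horizontal edges.

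This gives a tree, whose vertex set is $U(h,s)$. Under the hypothesis of (a), column 0 contributes weight $Y$, the slabs $gJa$, and the terminals $z$ together with their three horizontal edges $(D+3)Z$. An inner room that the path enters and leaves at depths $d,d'$ contributes a further
$$4+\max(d,d')=5+(d+d')/2.$$
An end room contributes $w/2+1+\theta(d)+d$, which is $w+1+d/2$ plus the toll in room 1. Consecutive rooms face opposite ways, so their two depths in a common slab add up to $w$. The rooms of ribbon $i$ therefore contribute $\Phi+\tau(i,h_i)$, and (a) follows.

For (b), let $H$ be a spanning tree of $U$, of weight $W$. We first show that any large-scale deviation from the intended shape is costly, and then examine the rooms.

*Step 1: counting pieces.* In each slab, choose a column for which the edges of $H$ entering it have the least total weight. Call these edges *cut edges*. Cutting immediately to the left of the chosen columns divides the rectangle into *windows* $0,\dots,J$, where window $j\ge1$ contains room $j$. The components of $H$ without its cut edges are *pieces*.

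Let window 0 contain $\kappa+1$ pieces, and let $e$ be the number of cut edges of weight 2. For the windows $j\ge1$, define the following counts.

- $\eta=\sum_{i,j}(r_{ij}-1)$, where $r_{ij}\ge1$ is the number of pieces of window $j$ that meet ribbon $i$.
- $\xi$ is the sum of $r-1$ over all pieces that meet $r\ge1$ ribbons.
- $\zeta$ is the number of pieces that meet no ribbon.

These windows contain $gJ+\eta-\xi+\zeta$ pieces. As $H$ is a tree, there are $gJ+\kappa+\eta-\xi+\zeta$ cut edges. Hence the edges entering slab columns weigh at least
$$a(gJ+\kappa+\eta-\xi+\zeta+e).$$
The terminals in column 0 are $w$ apart, so window 0 has at least $Y-\kappa w$ vertical edges.

Now consider one band in one window $j\ge1$. If $r$ pieces cross it from ribbon to ribbon, it contains at least $2Dr$ vertical edges. If it contains a terminal $z$ whose piece meets a ribbon, it contains at least $\max(D,2Dr)\ge D+Dr$. A piece that meets no ribbon contains at most one $z$. So the bands of these windows contain at least $D(Z+\xi-\zeta)$ vertical edges.

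A piece that meets no ribbon is incident to a cut edge of weight 2, so $\zeta\le2e$. Put $\Delta=\eta+\xi+e$. Since $D-a=a/4=40w$, we obtain
$$W\ge gJa+Y+DZ+40w\Delta+F. \tag{1}$$
Here $F$ is the weight of the edges not yet counted: those entering room columns, and the vertical edges inside ribbons in windows $j\ge1$.

*Step 2: few rooms are bad.* Call room $(i,j)$ *clean* if exactly one piece of window $j$ meets ribbon $i$, this piece meets no other ribbon, and all its cut edges have weight 1. At most $\eta+2\xi+2e\le2\Delta$ rooms are not clean. The cut edges of a clean room's piece lie in its ribbon.

A *link* between consecutive clean rooms of a ribbon is a cut edge joining their pieces. There is at most one, since $H$ is a tree. A clean first room is *linked* to window 0 if its piece has a cut edge in slab 0. Call a room *good* if it is clean, its neighboring rooms in the ribbon are clean and linked to it, and, if it is a first room, it is linked to window 0. Other rooms are *bad*.

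A maximal run of clean rooms misses at most one link, because two missing links would disconnect the pieces between them. If a whole ribbon is clean, it misses no link, because the pieces to the right of a missing link would be disconnected. A ribbon with $r\ge1$ unclean rooms has at most $3r+2(r+1)\le7r$ bad rooms. Thus the number $\rho$ of bad rooms is at most $14\Delta$.

*Step 3: good rooms.* Let $K$ be the piece of a good room $(i,j)$, and let $F_{ij}$ be its contribution to $F$. It enters every column of the room.

For an end room, let $d$ be the depth of the cut edge of $K$ in slab 1 or slab $J-1$. Let $\delta\ge d$ be the greatest depth that $K$ reaches in the ribbon. Then $K$ has at least $\delta$ vertical edges in the ribbon, and all its vertices in the first $\theta(\delta)$ toll columns are expensive. Since $\delta+\theta(\delta)$ is nondecreasing,
$$F_{ij}\ge w/2+1+d+\theta(d). \tag{2}$$

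For an inner room, let $d$ and $d'$ be the depths of the cut edges on the post side and the port side. Both are at least 6. Call the room *serving* if $z_{ij}\in K$, and *unserved* if $z_{ij}\notin K$ and $d'<d$. We claim that
$$F_{ij}\ge4+\max(d,d')+\begin{cases}3&\text{if serving},\\2&\text{if unserved},\\0&\text{otherwise.}\end{cases} \tag{3}$$
The first two terms count one edge per column and the vertical edges needed to reach $x_{ij}$.

Suppose that the room is serving. If $K$ crosses each of the three column gaps between post and port at least twice, we gain 3. Otherwise, deleting the only edge across one such gap splits $K$ in two. The part on the post side contains $x_{ij}$ and reaches depth $d$. The other part contains $z_{ij}$ and reaches depth $d'$. Together they have at least $d+d'\ge\max(d,d')+6$ vertical edges in the ribbon.

Suppose that the room is unserved. If the edges of $K$ entering each gate weigh at least 2, we gain 2. Otherwise some gate is entered by a single edge, whose height is divisible by 8. Delete it. The part on the post side has at least $d=\max(d,d')$ vertical edges in the ribbon. The other part has at least 2, because its cut edge has height $\pm2$ modulo 8. This proves (3).

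*Step 4: adding up.* Suppose that all rooms of ribbon $i$ are good. Let $y_1,\dots,y_{J-1}$ be the heights of its cut edges in slabs $1,\dots,J-1$. We sum (2) and (3), using $\max(d,d')=(d+d')/2+|d-d'|/2$. The result is $\Phi$, plus 3 per serving room, plus
$$E_i'=\tau(i,y_1/8)+\tfrac12\sum_{j=2}^{J-1}\bigl(|y_j-y_{j-1}|-2\bigr)+2\cdot\#\{\text{unserved rooms}\}.$$
Each difference $|y_j-y_{j-1}|$ is either 2 or at least 6. Put $E_i=\min(E_i',2)$.

If ribbon $i$ has a bad room, put $E_i=2$. Define $y_j$ as before for slabs that border a good room, and as 0 for the other slabs. Split $\Phi$ into shares as in (a): $5+(d+d')/2$ for an inner room and $w+1+d/2$ for an end room. Each share is at most $2w$. By (2) and (3), each good room contributes at least its share, plus 3 if it is serving.

If the piece of a terminal $z$ meets a ribbon, it meets one whose room faces $z$. So at least $Z-\zeta-\rho$ good rooms are serving. Now (1) gives
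$$1+W\ge C_0+\sum_iE_i+40w\Delta-2w\rho-3(\zeta+\rho)-2\rho\ge C_0+\sum_iE_i,$$
where we used $\rho\le14\Delta$, $\zeta\le2\Delta$, and $w\ge16$.

Finally, let $E_i\le1$. Then no room of ribbon $i$ is unserved, and all height differences equal 2. Hence $y_j$ has one value $8h_i$ for all odd $j$, we have $y_{2\ell}=8h_i+2s_{i\ell}$ with $s_{i\ell}\in A(i,h_i,\ell)$, and $E_i=\tau(i,h_i)$. Of the two rooms bordering slab $2\ell$, the one that faces in direction $s_{i\ell}$ has $d'<d$ and so is serving. If also $E_{i+1}\le1$, then $s_{i\ell}=+1$ and $s_{i+1,\ell}=-1$ would put the same terminal $z$ in two different pieces. This proves (b). $\square$

We next embed the rectangle in a lattice with a prescribed number of terminals. Put $\lambda=\ln(n/k)$ and $t=\max\{1,\lfloor\lambda/5\rfloor\}$.

**Lemma 2.** *There is a constant $\varepsilon_0>0$ with the following property. Let $\nu$ be an integer with $t\le\nu\le\varepsilon_0\Lambda$, and let $g=\lceil\nu/t\rceil$, $M\le6\nu$, and $N\le3^t$. Then Lemma 1 holds, with a different $C_0$, for instances on $G$ with costs in $\{1,2\}$ and exactly $k$ terminals. The terminals do not depend on the table, and the construction takes time polynomial in $n$.*

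*Proof.* Since $t\ge\lambda/10$, the rectangle $B$ has $k_0=O(\nu^2/t)=O(\varepsilon_0^2k)$ terminals. Its sides have at most $L=O(\nu3^t)$ vertices. Using $9^t\le9e^{\lambda/2}$ and $\lambda e^{\lambda/2}\le e^\lambda-1$, we get
$$L^2=O(\varepsilon_0^2k\lambda e^{\lambda/2})=O(\varepsilon_0^2(n-k)).$$
Put $R=8L+2$. For small $\varepsilon_0$ we have $k_0<k$ and $(L+R)^2\le n-k$.

Place $B$ in the lower left corner of $G$. The vertices at lattice distance at least $R$ from $B$ form a connected set of at least $k$ vertices. Choose in it a connected set $P$ of $k-k_0$ vertices that contains the vertex in column 0 and row $Y+R$. Make the vertices of $P$ terminals. Outside $B$, the cheap vertices are $P$ and the $R-1$ vertices of column 0 between $B$ and $P$. Add all of them to each $U(h,s)$, and add $R-1+|P|$ to $C_0$.

It suffices to show that every solution on $G$ yields a solution on $B$ that is cheaper by at least $R-1+|P|$. Let $H$ be a spanning tree of a solution on $G$. For $r\in[R]$, consider its edges between distances $r-1$ and $r$ from $B$.

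If there are at least two for every $r$, then $H$ has at least $2R-3$ vertices at distances $1,\dots,R-1$. Replace everything outside $B$ by the border of $B$, which costs at most $8L=R-2$. This gives the required solution.

Otherwise there is exactly one for some $r$, and the part $H'$ of $H$ at distance less than $r$ is a tree. Map each vertex of $H'$ to its nearest vertex in $B$. The image is a solution on $B$. The map does not increase the cost of a vertex, and it collapses at least $r-1$ edges of $H'$. So it saves at least $r-1$. The rest of $H$ has at least $R-r+|P|$ vertices. $\square$

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. We use the following theorem of Braun, Fiorini, Pokutta, and Steurer [4] on shifts of unique disjointness.

> Let a nonnegative matrix have rows and columns indexed by the subsets $\alpha,\beta$ of $[\nu]$. If its entry is 2 whenever $\alpha\cap\beta=\emptyset$, and 1 whenever $|\alpha\cap\beta|=1$, then its nonnegative rank is $2^{\Omega(\nu)}$.

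**Theorem 1 (Size of Complete Models).** *There is a constant $\varepsilon>0$ such that, for all $m\ge2$ and $1\le k\le n$, some set $T$ of $k$ terminals has the following property. Every linear model for $T$ that is complete for the costs $\{1,2\}$ has size at least $2^{\varepsilon\Lambda}/n$.*

*Proof.* Put $\nu=\lfloor\varepsilon_0\Lambda\rfloor$. If $\nu<t$, or if $\nu$ is below a fixed constant, then $\Lambda=O(\log n)$ and the claim is trivial for small $\varepsilon$.

Otherwise, split $[\nu]$ into $g=\lceil\nu/t\rceil$ ordered groups of at most $t$ elements. Apply Lemma 2 with $M=\nu$ and $N=2^t$. Label the lanes of ribbon $i$ by subsets of group $i$, using every subset.

For $\alpha\subseteq[\nu]$, define a table as follows. Lane $h$ of ribbon $i$ has toll 0 if its label meets $\alpha$, and toll 1 otherwise. Moreover,
$$A(i,h,\ell)=\begin{cases}\{+1\}&\text{if $\ell\in\alpha$ and $\ell$ is in the label},\\ \{-1\}&\text{if $\ell\in\alpha$, $\ell$ is in a group before $i$, and the label meets $\alpha$},\\ \{-1,+1\}&\text{otherwise.}\end{cases}$$
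Let $c_\alpha$ be the resulting costs.

We claim that the budget $C=C_0+g-2$ is infeasible for every $\alpha$. Apply Lemma 1(b) to any solution. Suppose that $E_i=E_{i'}=0$ for some $i<i'$, and that all values between them are at most 1. The label of $h_i$ contains some $\ell\in\alpha$, so $s_{i\ell}=+1$, and therefore $s_{i'\ell}=+1$. But the label of $h_{i'}$ also meets $\alpha$, which forces $s_{i'\ell}=-1$. Hence a 2 occurs between any two zeros in $E_1,\dots,E_g$. This gives $\sum_iE_i\ge g-1$, as claimed.

For $\beta\subseteq[\nu]$, let $U_\beta=U(h,s)$, where $h_i$ is labeled by the part of $\beta$ in group $i$, and $s_\ell=+1$ exactly when $\ell\in\beta$. If $|\alpha\cap\beta|\le1$, all these signs are allowed in the table of $\alpha$. Lemma 1(a) then gives
$$c_\alpha(U_\beta)-C=2-|\alpha\cap\beta|.$$

Now take a complete model of size $r$. The inequality $c_\alpha\cdot x\ge C$ holds on it. By Farkas' lemma, $c_\alpha\cdot x-C$ is a nonnegative combination of the $r$ slacks of the model and the constant 1. Evaluate these identities at fixed points of the model that project to the solutions $U_\beta$. This shows that the matrix $(c_\alpha(U_\beta)-C)_{\alpha,\beta}$ has nonnegative rank at most $r+1$. By [4], $r=2^{\Omega(\nu)}$. $\square$

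The same construction applies to arbitrary algorithms.

**Theorem 2 (Encoding Satisfiability).** *Given $m$, $k$, and a 3-CNF formula with $\nu\le\varepsilon_0\Lambda$ clauses, one can construct in time polynomial in $n$ an instance on $G$, with exactly $k$ terminals and costs in $\{1,2\}$, that is feasible if and only if the formula is satisfiable.*

*Proof.* If $\nu<t$, then $\nu=O(\log n)$, so we solve the formula and output a trivial instance. Otherwise, split the clauses into $g=\lceil\nu/t\rceil$ groups of at most $t$, and take $N=3^t$. Label the lanes of ribbon $i$ by all ways of choosing one literal from each clause of group $i$. Index $[M]$ by the variables and their negations. All tolls are 0. The set $A(i,h,\ell)$ contains $+1$ unless the label contains $\neg\ell$, and contains $-1$ unless the label contains $\ell$. The budget is $C_0$.

Given a satisfying assignment, choose true literals, and put $s_\ell=+1$ exactly when $\ell$ is true. Lemma 1(a) gives a solution of cost $C_0$.

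Conversely, a solution within budget has all $E_i=0$. Suppose that the label of $h_i$ contains a literal $\ell$ and the label of $h_{i'}$ contains $\neg\ell$, where $i\le i'$. Then $+1=s_{i\ell}\le s_{i'\ell}=-1$, which is impossible. So the chosen literals are consistent, and they satisfy all clauses. $\square$

## 4 A Matching Linear Programming Model

A *circuit* is an acyclic network of $\min$ and $+$ gates whose inputs are the costs $c(v)$ and the constant 0. We construct a small circuit that computes the minimum cost of a solution for all real $c\in[1,10]^V$, and then turn it into a linear model.

The main case is $k\le n/2$. Put $b=\lceil\log_2(n/k)\rceil$, and assume for now that $k>b$. Let $p=\sqrt{k/b}$, and let $\sigma$ be the least power of two with $\sigma^2\ge n/k$. Then $2\le\sigma\le2^b$ and $pb=O(\Lambda)$. We will cut an optimal tree into parts with $O(b)$ terminals each. A separator will involve $O(p)$ parts, and each of them will take $O(b)$ bits to describe.

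**Boxes.** Subdivide the lattice as a quadtree. A *box* of side $s$ is a nonempty intersection of $V$ with an aligned $s\times s$ square, where $s<2m$ is a power of two. A box is *marked* if its side is at least $\sigma$, or if at least two of its children contain terminals. There are $O(k)$ marked boxes. Under inclusion they form a tree in which each node has at most four children. A marked box is *small* if its side is at most $\sigma$.

For a box $B$ of side $s(B)$, let $B^+$ be the set of vertices within $\ell_\infty$-distance $s(B)$ of $B$. Define
$$\mu(v)=\mathbf 1_T(v)+\sum_{B\text{ small},\ v\in B^+}\frac1{s(B)}.$$
At most nine boxes of each side occur in the sum, so $1/\sigma\le\mu(v)\le19$. Moreover, boxes of side at least $s$ contribute $O(1)$ in total to any set of $O(s)$ vertices.

The *skeleton* $K_0$ is the union of the borders of all boxes of side $\sigma$ and of all boxes of smaller side that contain a terminal. The border of a child meets the border of its parent. Hence, for every box $B$ that contains a terminal, $K_0\cap B$ is connected and contains $T\cap B$.

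Fix $c\in[1,10]^V$, and let $H$ be a spanning tree of a minimum-cost solution.

**Lemma 3.** *We have $\mu(V(H)\cup K_0)=O(k)$.*

*Proof.* All leaves of $H$ are terminals. Deleting the $O(k)$ terminals and branch vertices leaves $O(k)$ paths. Each path receives $O(1)$ from the boxes whose side is at least its number of vertices.

Now fix a small box $B$ of side $s$. Cut the paths with more than $s$ vertices into subpaths of between $s$ and $2s$ vertices, and suppose that $r\ge1$ of these meet $B^+$. Deleting them saves at least $rs$. It leaves at most $r+1$ components, each with a vertex within distance $O(s)$ of $B$. As in Few's bound [8], these vertices can be reconnected at cost $O(s\sqrt r)$: in a rectangle of side $O(s)$ around them, take one column and every $\lceil s/\sqrt r\rceil$-th row, and join each vertex to the nearest such row. Optimality gives $r=O(1)$. So $B$ contributes $O(1)$ to the long paths, and $\mu(V(H))=O(k)$.

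For $K_0$, again let $B$ be small of side $s$. The borders of all boxes of side at least $s$ have only $O(s)$ vertices in $B^+$, so they receive $O(1)$ from $B$. For the other borders, group the boxes of side less than $\sigma$ that contain terminals by their sets of terminals. This gives at most $2k$ nested chains, with sides halving along each chain.

A chain with largest side $s^*$ has $O(s^*)$ border vertices, so it receives $O(1)$ in total from all $B$ with $s>s^*$. If $s\le s^*$, the boxes of the chain with side less than $s$ have $O(s)$ border vertices, all inside the chain's box of side $s$. At most nine boxes of side $s$ meet $B^+$, so these contributions total $O(1)$ for each $B$. $\square$

**Regions.** Let $K$ be the plane graph induced by $V(H)\cup K_0$. It is connected, and its bounded faces have diameter $O(\sigma)$. Extend $H$ to a spanning tree of $K$. In the manner of Frederickson [11], we partition this tree into $O(k/b)$ subtrees, called *regions*. Each region has $\mu$-weight $O(b)$, and at most four tree edges leave it.

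To do so, first repeatedly detach a lowest rooted subtree of weight at least $b$. By Lemma 3, this deletes $O(k/b)$ edges. The smallest subtree containing the deleted edges has $O(k/b)$ vertices of degree at least 3. Delete all tree edges at these vertices too. Every other component is then incident to at most two deleted edges.

A region $R$ has $O(b)$ terminals and $O(b\sigma)$ vertices, and $H\cap R$ is empty or connected. Also, $R$ meets only $O(b)$ small boxes $B$. Indeed, at most nine of each side satisfy $R\subseteq B^+$, and each of the others contributes at least 1 to $\mu(R)$.

Let $Q$ be the planar graph obtained from $K$ by contracting the regions. For a set $A$ of regions, write $\bar A$ for their union. Two regions are *close* if they touch a common bounded face of $K$. Adjacent regions are close.

**Lemma 4.** *The graph $Q$ has a tree decomposition whose bags have size $O(p)$ and are connected under closeness.*

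*Proof.* A planar graph with $O(p^2)$ vertices has treewidth $O(p)$. So $Q$ has an inclusion-minimal chordal completion with cliques of size $O(p)$. Take its clique tree. By the characterization of Bouchitté and Todinca [3], each bag $\Omega$ has two properties:

1. No component $A$ of $Q-\Omega$ has neighborhood $N(A)=\Omega$.
2. Any two nonadjacent members of $\Omega$ lie in $N(A)$ for some component $A$ of $Q-\Omega$.

By the second property, it suffices to show that each $N(A)$ is connected under closeness. Choose $R\in\Omega\setminus N(A)$. Every other member of $\Omega$ is joined to $R$ directly or through a component other than $A$. So $Q-A$ is connected. The edges of $K$ leaving $\bar A$ therefore form a minimal cut, which is a simple cycle in the planar dual. This cycle visits the outer face at most once. Hence its edges can be listed so that consecutive ones share a bounded face. Their ends outside $\bar A$ run through all the regions of $N(A)$. $\square$

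Root this decomposition, and assign each region to the highest bag that contains it. Working upward, merge at each node, one at a time, the sets formed at its children and the regions assigned to it. This builds the set of all regions from singletons by disjoint unions. Every set $A$ that occurs has a bag $\Omega$ such that
$$\text{every edge of $K$ leaving $\bar A$ has an end in $\bar\Omega$.} \tag{4}$$

The *state* of $A$ is the triple $(S,X,\pi)$. Here $S=T\cap\bar A$, the set $X$ consists of the edges of $H$ leaving $\bar A$, directed outward, and $\pi$ partitions $X$ according to the components of $H\cap\bar A$.

**Lemma 5.** *From $m$ and $T$ alone, one can list in time $2^{O(\Lambda)}n^{O(1)}$ a family $\mathcal F$ of triples that contains all these states, for every $c\in[1,10]^V$.*

*Proof.* We describe a state with $O(pb+\log n)$ bits, and let $\mathcal F$ consist of the results of decoding all descriptions. Let $\Omega$ be as in (4).

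*Describing $S$.* Let $\mathcal B$ be the set of marked boxes that meet $\bar\Omega$. It is a subtree of the tree of marked boxes, contains the root, and has $O(pb)$ small members. By Lemma 4, its members of side $\sigma$ can be visited by a walk of length $O(pb\sigma)$. So it has $O(1+pb/2^j)$ members of side $2^j\sigma$. Thus $|\mathcal B|=O(pb+\log n)$, and $\mathcal B$ can be described with $O(|\mathcal B|)$ bits.

For a terminal $v$, take the smallest box of $\mathcal B$ that contains $v$, and let $B'$ be its quadtree child that contains $v$. If $B'$ has several terminals, the smallest box $B''$ containing them all is marked and is not in $\mathcal B$. Then $K_0\cap B''$ is connected and avoids $\bar\Omega$. By (4), the terminals of $B'$ are all in $S$ or all outside $S$. Four bits per member of $\mathcal B$ therefore determine $S$.

*Describing $X$ and $\pi$.* Form a graph $\Gamma$ with a node for each of the following objects:

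- each region of $\Omega$;
- each component of $H\cap(\bar A\setminus\bar\Omega)$;
- each edge of $X$;
- each of fewer than $|\Omega|$ bounded faces that witness the connectivity of $\Omega$ under closeness.

By (4), and since at most four edges of $H$ leave a region, there are $O(p)$ nodes. Call the component nodes and the regions of $\Omega\cap A$ *inside* nodes. Join two inside nodes if an edge of $H$ joins them. Join each edge of $X$ to the inside node containing its tail, and to the region of its head if that region is in $\Omega$. Join each face to the regions of $\Omega$ that it touches.

The graph $\Gamma$ is planar, since it arises from $K$ by inserting nodes into faces and edges and then taking a minor. An unlabeled planar graph on $O(p)$ nodes has an efficiently decodable description of $O(p)$ bits [17]. We add the type of each node and whether it is inside. Two edges of $X$ lie in the same block of $\pi$ exactly when they are connected through inside nodes.

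It remains to locate $X$ in the lattice. The region, face, and edge nodes induce a connected subgraph of $\Gamma$. Assign to each of them one of its lattice vertices, choosing the tail for an edge. Neighbors receive vertices at distance $O(b\sigma)$. We record one position, the displacements along a spanning tree, and the direction of each edge of $X$. This takes $O(\log n+p\log(b\sigma))=O(\log n+pb)$ bits. $\square$

**Theorem 3 (Matching Model and Algorithm).** *For every set $T$ of $k\ge1$ terminals in $G$, one can construct in time $2^{O(\Lambda)}n^{O(1)}$ a linear model of that size which is complete for the costs $\{1,\dots,10\}$. Feasibility for these costs can be decided deterministically within the same time bound.*

*Proof.* We first construct a circuit that computes the minimum cost for all $c\in[1,10]^V$.

The Dreyfus–Wagner recurrence [7] computes the cheapest connected superset of $r$ given vertices by a circuit of size $3^rn^{O(1)}$. For vertex costs, each subtree is charged for all its vertices except its root, and the final root is charged once. This settles the case $k\le b$.

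If $k>n/2$, contract each component of $G[T]$. The resulting planar graph has at most $5(n-k)+1$ vertices, and $n-k\le2\Lambda^2$. Apply the standard dynamic program over a sphere cut decomposition of width $O(\sqrt{n-k})$ [6], charging each selected vertex when it is forgotten. Its states are noncrossing partitions of subsets of the separators. Neither states nor transitions depend on the costs, so it is a circuit of size $2^{O(\Lambda)}n^{O(1)}$.

In the main case we use the family $\mathcal F$. Say that a vertex set $U$ *realizes* $(S,X,\pi)$ if:

- it contains $S$ and the tails of $X$;
- tails in one block of $\pi$ are connected in $U$;
- each vertex of $S$ is connected in $U$ to a tail of $X$ or, when $X=\emptyset$, all of $S$ lies in one component of $U$.

A triple is *basic* if $|S|$ is at most the $O(b)$ bound on the number of terminals in a region, $|X|\le4$, and $\pi$ has at most one block. Its initial value is the least cost of a connected set containing $S$ and the tails. This takes a circuit of polynomial size.

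Two triples with nonempty $X_1$ and $X_2$ are combined as follows. Pair each edge of $X_1$ with its reverse in $X_2$, if present, and let $X$ be the set of unpaired edges. Let $\pi^*$ be the partition of $X_1\cup X_2$ generated by $\pi_1$, $\pi_2$, and the pairs. We require that every block of $\pi^*$ meets $X$, or that $X=\emptyset$ and $\pi^*$ has one block. The result is $(S_1\cup S_2,X,\pi^*|_X)$, and the two values are added.

Perform $n$ rounds of all combinations within $\mathcal F$, keeping the minimum value for each triple, and output the value of $(T,\emptyset,\emptyset)$. The union of two realizing sets realizes the combined triple, so the output is at least the minimum cost. Conversely, each region $R$ that meets $H$ has a basic state of value at most $c(H\cap R)$. Each of our unions of two sets that both meet $H$ is a valid combination, and a union with a set that misses $H$ leaves the state unchanged. So the output is at most $c(H)$. Evaluating the circuit decides feasibility.

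We now apply the flow formulation of a dynamic program [15]. Send one unit of nonnegative flow backward from the output gate. A $\min$ gate divides its flow among its inputs, and a $+$ gate copies its flow to each input. Let $f_v$ be the total flow that reaches the input $c(v)$. By induction over the gates, the minimum of $c\cdot f$ equals the value of the circuit. Our model consists of these flow constraints together with
$$x=f+d^+-d^-,\qquad d^+,d^-\ge0,\qquad \sum_vd^+_v\ge10\sum_vd^-_v. \tag{5}$$
For $c\in[1,10]^V$ we have $c\cdot(d^+-d^-)\ge0$. So the minimum of $c\cdot x$ is the minimum cost of a solution, which gives completeness.

It remains to check that the projection contains every solution $U$. If not, some real vector $c\ne0$ satisfies $c(U)<\inf c\cdot x$. By (5), finiteness of the infimum forces $c\ge0$ and $10c(v)\ge c(v')$ for all $v,v'$. Then $c$ is a positive multiple of a vector in $[1,10]^V$, for which the infimum is the minimum cost. This is a contradiction. $\square$

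## 5 Hardness Profiles

Let $\mathrm{size}(n,k)$ be the size of a smallest model that is complete for the costs $\{1,\dots,10\}$, maximized over all placements of $k$ terminals. Theorems 1 and 3 give the following.

**Corollary 1 (Easy-Hard-Easy Profile).** *Uniformly for $1\le k\le n$,*
$$\log\bigl(n\cdot\mathrm{size}(n,k)\bigr)=\Theta\Bigl(\sqrt{k\ln(n/k)}+\log n\Bigr).$$

Thus complete models of polynomial size exist for all placements exactly in two ranges: $k=O(\log n)$ and $n-k=O(\log^2n)$. The size reaches $2^{\Theta(\sqrt n)}$ when both $k$ and $n-k$ are proportional to $n$.

Utilities remove the first of these easy ranges.

**Corollary 2 (Feasibility versus Optimality).** *There is a constant $\varepsilon_1>0$ such that, for every $k$, satisfiability of 3-CNF formulas with at most $\varepsilon_1\sqrt{n-k}$ clauses reduces in time polynomial in $n$ to the connection subgraph problem on $G$ with exactly $k$ terminals, costs in $\{1,2\}$, and utilities in $\{1,2,3\}$.*

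*Proof.* Put $k'=\max\{k,\lceil n/2\rceil\}$, so that $\Lambda(n,k')^2\ge(n-k)/6$. Apply Theorem 2 with $k'$ terminals $T'$. Here $t=1$, so a nonempty satisfiable formula gives a solution of cost exactly $C_0$. Keep any $k$ vertices of $T'$ as terminals, set $u=c+\mathbf 1_{T'}$, and ask for utility $C_0+k'$ within budget $C_0$. A solution meets both requirements exactly when it contains $T'$ and costs $C_0$. $\square$

For example, let $k=\lceil n^\alpha\rceil$ with fixed $0<\alpha<1$. Assume that 3-SAT with $\nu$ clauses cannot be solved in time $2^{O(\nu^\gamma)}$ for any $\gamma<1$. Then feasibility can be decided in time $2^{n^{\alpha/2+o(1)}}$, and the exponent $\alpha/2$ cannot be lowered. The full problem cannot be solved in time $2^{O(n^\delta)}$ for any $\delta<1/2$.

## 6 Summary and Discussion

We determined, up to constants in the exponent and polynomial factors, the worst-case size of a linear model that proves infeasibility of the connection subgraph problem on lattices with costs in $\{1,\dots,10\}$. The single quantity $\sqrt{k\ln(n/k)}$ governs the whole range of $k$. Outside the two easy ranges, adding polynomially many cost-independent variables and inequalities to the model of [5] cannot make it complete for every placement of the terminals, even for the costs 1 and 2.

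Theorem 1 counts the inequalities of one model that must serve all cost vectors. It does not bound branch-and-bound trees or cutting planes chosen for a particular cost vector. Our terminals and costs are also adversarial, so the results do not predict the position of the peak seen on small random instances in [5].

Two questions remain. The first is whether the lower bound holds for uniformly random terminals. The second is whether the upper bound holds for arbitrary nonnegative costs, since our proof of Lemma 3 needs their ratios to be bounded.
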